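# Growth Need Not Depend on the Schedule: A Pathwise Proof of the Characteristic Audit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A stratified audit certifies a frozen policy by accumulating evidence that its aggregate risk is below a target. The main certification theorem of *Consensus Need Not Be Evidence* states that betting evidence is anytime-valid and, under convergent designs, grows almost surely at the Chernoff rate. We prove this theorem at full strength without any martingale limit theorem. At the limiting design, a label carries the same expected log evidence in every stratum. Summing the evidence by stratum therefore reduces the rate to the law of large numbers for coin tosses, whatever the order and proportions of the queries. This replaces the original truncation and martingale-convergence argument with one identity. The proof covers scheduled checks and conservative evidence. Its two classical inputs are proved in a few lines each.

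## 1 Introduction

In the canonical audit of Anonymous (2027), a policy errs on 7%, 22%, 11%, and 1% of the tasks in four strata. The auditor wants to certify an aggregate risk below 8%. Against the least favorable unsafe risk vector, a label from any of these four strata is worth the same amount, about 0.003779 nats. An auditor who read only the smallest stratum would see the likelihood ratio grow at the same rate as one who sampled optimally. The optimal allocation is needed to make that ratio valid against all unsafe risks at once.

The source paper's main certification result is its Theorem 4, which gives validity, growth, and stopping-time guarantees for the GAVEL auditor. Its proof of growth follows the evidence in time order. It centers each log factor at its conditional mean, truncates predictably, and applies martingale convergence and Kronecker's lemma. It then removes the truncation and averages the conditional means. These steps control the adaptive choice of strata, which the example suggests is irrelevant to growth.

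**Research question.** *Can the characteristic evidence rate be proved without analyzing how the auditor samples?*

Our contributions are:

1. **Growth under every schedule.** On one event of probability one, the limiting likelihood ratio grows at the same rate along all query sequences simultaneously (Lemma 1).
2. **An elementary proof of the full theorem.** Convergent designs inherit this rate by a deterministic comparison (Theorem 1). No result of the source paper is assumed.
3. **Matching converses.** The same likelihood ratio shows that no design grows faster and gives a short proof of the source's expected-label bound (Proposition 1).

## 2 Related Work

**Chernoff allocation.** The allocation game originates with Chernoff (1959). Garivier & Kaufmann (2016) attain its value in best-arm identification by making empirical sampling proportions converge. For half-space hypotheses, Juneja & Krishnasamy (2018, Theorem 2) show that the least favorable alternative equalizes the coordinate divergences. Anonymous (2027, Proposition 2) verifies the Bernoulli case by a tangent inequality, and Skiredj et al. (2026) treat product targets similarly. We reproduce this known verification. Our contribution is to use equalization a second time, to remove the sampling process from the growth proof.

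**Betting evidence.** Prediction-assisted factors of the kind studied here appear in Xu et al. (2024) and Hsu & Shekhar (2026). Their validity rests on Ville (1939). That the limiting factor is a likelihood ratio is observed in Anonymous (2027, Propositions 7–8). Degenne & Serré (2026) prove almost-sure growth of log-optimal evidence for one i.i.d. stream and general nulls, and also study block designs for bandits. The source's proof is the only earlier proof of Theorem 1 that we know.

**Pathwise arguments and converses.** Applying the strong law to each arm's own stream is a standard bandit device (Robbins, 1952; Cowan & Katehakis, 2015). Our passage from growth to stopping times is the usual sandwich from renewal theory. The converses use the wealth-ratio argument of Breiman (1961) and Algoet & Cover (1988), and the change of measure of Wald (1945).

## 3 Problem Setup: Streams, Evidence, and the Chernoff Design

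Fix a target $\alpha\in(0,1)$ and positive prevalences $\pi$ in the simplex $\Delta_K$. The unsafe risks form the set
$$\mathcal H_0=\{q\in[0,1]^K:\pi^\top q\ge\alpha\}.$$
A risk vector $r$ is *interior safe* if $r\in(0,1)^K$ and $\pi^\top r<\alpha$. Its characteristic rate is
$$C^\star(r)=\sup_{w\in\Delta_K}\inf_{q\in\mathcal H_0}\sum_k w_k\,\mathrm{kl}(r_k,q_k),\qquad
\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},$$
with the usual boundary conventions. All probabilities are conditional on the data used to fit and freeze the policy.

**Assumption 1 (Fresh audit streams).** *Under $\mathbb P_p$, stratum $k$ holds an i.i.d. $\mathrm{Bernoulli}(p_k)$ stream $\xi_{k,1},\xi_{k,2},\dots$, and the streams are independent. At time $t$, the auditor uses fresh randomness to draw a stratum $J_t$ from a distribution $w_t$ determined by the history $\mathcal F_{t-1}$. The loss $L_t$ is the first unread entry of that stream.*

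**Scope of the assumption.** This is the audit experiment of the source's Assumption 2. Since unread entries are independent of the history, the conditional law of $(J_t,L_t)$ is
$$J_t\sim w_t,\qquad L_t\mid J_t=k\sim\mathrm{Bernoulli}(p_k).$$
Ending an audit at a budget or an exhausted pool can only remove certificates. As in the source, limits refer to one infinite audit whose design does not depend on the error level $\delta$.

**Evidence.** A *design* consists of $\mathcal F_{t-1}$-measurable choices of a positive allocation $w_t\in\Delta_K$, a reference $m_t\in[0,1]^K$, and a stake $\lambda_t\ge0$. Its factors and evidence are
$$F_t(k,\ell)=1+\lambda_t\Big[\alpha-\pi^\top m_t+\frac{\pi_k}{w_{t,k}}(m_{t,k}-\ell)\Big],\qquad
\mathcal E_t=\prod_{s\le t}F_s(J_s,L_s).\tag{1}$$

**The Chernoff design.** Fix an interior safe $r$. On $[r_k,1)$, the function $\mathrm{kl}(r_k,\cdot)$ increases continuously and strictly from $0$ to $\infty$. Let $u_k$ be its inverse. Then $\sum_k\pi_ku_k(z)$ increases continuously and strictly from $\pi^\top r$ toward $1$, so it equals $\alpha$ at exactly one $z^*>0$. The point $q^*_k=u_k(z^*)\in(r_k,1)$ satisfies
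$$\pi^\top q^*=\alpha,\qquad \mathrm{kl}(r_k,q_k^*)=z^*\quad\text{for every }k.\tag{2}$$
Set
$$d_k=\frac{q_k^*-r_k}{q_k^*(1-q_k^*)},\qquad c=\Big(\sum_k\frac{\pi_k}{d_k}\Big)^{-1},\qquad w_k^*=\frac{c\,\pi_k}{d_k}.\tag{3}$$
The triple $(w^*,q^*,c)$ is the limiting design in the source's equations (22) and (28). The likelihood ratio of $r$ against $q^*$ is
$$\Lambda_t=\prod_{s\le t}\rho_{J_s}(L_s),\qquad
\rho_k(1)=\frac{r_k}{q_k^*},\quad \rho_k(0)=\frac{1-r_k}{1-q_k^*}.$$
Substituting $\ell=0$ and $\ell=1$ verifies that
$$\rho_k(\ell)=1+d_k(q_k^*-\ell).\tag{4}$$

## 4 Why the Schedule Does Not Matter

This section derives the evidence rate from a property of the streams alone and then shows that the rate cannot be improved (Lemma 1, Theorem 1, and Proposition 1).

**Lemma 1 (Growth under every schedule).** *Let $r$ be interior safe. For $\mathbb P_r$-almost every realization of the streams, every query sequence $J_1,J_2,\dots$ satisfies $\log\Lambda_t=tz^*+o(t)$.*

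By (2), the first $n$ labels of any stream contribute $nz^*+o(n)$ to $\log\Lambda_t$, and the numbers of labels read from the streams add up to $t$. The sequence may neglect a stratum, have no limiting proportions, or depend on future losses (Appendix A.1).

**Theorem 1 (Validity and characteristic rate; Anonymous, 2027, Theorem 4).** *Suppose Assumption 1 holds.*

*(a) For every design with nonnegative factors and every $\delta\in(0,1)$,*
$$\sup_{q\in\mathcal H_0}\mathbb P_q\Big(\sup_{t\ge1}\mathcal E_t\ge1/\delta\Big)\le\delta.$$

*(b) Let $r$ be interior safe. Suppose the factors are strictly positive and $(w_t,m_t,\lambda_t)\to(w^*,q^*,c)$ almost surely under $\mathbb P_r$. Put $\tau_\delta=\inf\{t:\mathcal E_t\ge1/\delta\}$. Then, almost surely,*
$$\lim_{t\to\infty}\frac{\log\mathcal E_t}{t}=C^\star(r)=z^*,\qquad
\lim_{\delta\downarrow0}\frac{\tau_\delta}{\log(1/\delta)}=\frac1{C^\star(r)}.$$

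*(c) Suppose the auditor instead checks a conservative value $0\le e_t\le\mathcal E_t$ against $1/\delta$ at times $t_1<t_2<\cdots$. Validity is preserved. In the setting of (b), if $\log\mathcal E_t-\log e_t=o(t)$ almost surely and $t_{j+1}/t_j\to1$, both limits hold for $e_t$ and its first checked crossing.*

Part (c) includes the bounded check gaps of the original statement. The proof appears in Appendix A.2.

**Proposition 1 (Matching converses).** *Suppose Assumption 1 holds and $r$ is interior safe.*

*(a) Every design with nonnegative factors has $\limsup_t t^{-1}\log\mathcal E_t\le C^\star(r)$ almost surely under $\mathbb P_r$.*

*(b) Suppose a sequential procedure terminates at time $\tau$, certifies with probability at most $\delta$ throughout $\mathcal H_0$, and certifies with probability at least $1-\gamma>\delta$ at $r$. Then*
$$\mathbb E_r\tau\ge\frac{\mathrm{kl}(1-\gamma,\delta)}{C^\star(r)}.$$

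Part (b) is the source's Theorem 5, whose numerator is $\log(1/\delta)$ at $\gamma=0$. The proof in Appendix B uses only the alternative $q^*$, so it needs no approximation of boundary nulls. Theorem 1 does not depend on this proposition.

## 5 Discussion and Limitations

**What is simpler.** Table 1 compares the two proofs of the growth rate. The source's argument could be abbreviated by quoting a martingale strong law, but that would move the work into the citation. Here the only random limits are the frequencies of $K$ i.i.d. coins, and everything afterward is deterministic. The arguments for validity, the game value, and the stopping time are standard, and we claim no novelty for them.

Table 1: **Ingredients of the growth proof.**

| Task | Source (Proposition 7, Lemma 4, Proposition 8) | This paper |
|---|---|---|
| Handle adaptive queries | Conditional centering, then convergence of conditional means | The stratum counts sum to $t$ |
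| Handle unbounded log factors | Predictable truncation and its removal | No moment bound is needed |
| Control fluctuations | $L^2$ martingale convergence and Kronecker's lemma | Strong law for coin tosses |

**Scope of the result.** Convergence of the design is a hypothesis here, as in the original theorem. Neither proof gives an upper bound on the expected stopping time. The source's auxiliary Lemma 4 also treats suboptimal limiting allocations. Those lie outside its Theorem 4, and Lemma 1 does not cover them because their coordinate divergences differ. The source's peer-only results (its Theorems 1–3) are separate and are not revisited.

## 6 Conclusion

The least favorable alternative makes every stratum equally informative. Its likelihood ratio therefore grows at one rate under all schedules, and any evidence process whose positive factors converge to its factors shares that rate.

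## AI Use Statement

An AI model developed the proofs and wrote this paper. The proofs have not been machine-checked.

## References

Paul H. Algoet and Thomas M. Cover. Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *The Annals of Probability*, 16(2):876–898, 1988.

Anonymous. Consensus need not be evidence: Information limits and adaptive auditing for multi-LLM evaluation. Under review at ICLR, 2027.

Émile Borel. Les probabilités dénombrables et leurs applications arithmétiques. *Rendiconti del Circolo Matematico di Palermo*, 27:247–271, 1909.

Leo Breiman. Optimal gambling systems for favorable games. In *Fourth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, pp. 65–78, 1961.

Herman Chernoff. Sequential design of experiments. *The Annals of Mathematical Statistics*, 30(3):755–770, 1959.

Wesley Cowan and Michael N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: Almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.

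Rémy Degenne and Gaëtan Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

Aurélien Garivier and Emilie Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, pp. 998–1027, 2016.

Chia-Yu Hsu and Shubhanshu Shekhar. Efficient sequential evaluation of large language models. arXiv:2607.17409, 2026.

Sandeep Juneja and Subhashini Krishnasamy. Sample complexity of partition identification using multi-armed bandits. arXiv:1811.05654, 2018.

Herbert Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

Abdallah Skiredj, Abderrahman Skiredj, and Amal El Fallah Seghrouchni. Sequential certification of partially identified product targets: Information limits and adaptive sampling. arXiv:2611.07567, 2026.

Jean Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

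Abraham Wald. Sequential tests of statistical hypotheses. *The Annals of Mathematical Statistics*, 16(2):117–186, 1945.

Ziyu Xu, Nikos Karampatziakis, and Paul Mineiro. Active, anytime-valid risk controlling prediction sets. In *Advances in Neural Information Processing Systems*, volume 37, 2024.

## A Proofs of the Certification Results

The proofs use Borel's law for coin tosses and Ville's inequality. Both are stated and proved in Appendix A.3.

### A.1 Proof of Lemma 1

Put $G_k(n)=\sum_{i\le n}\{\log\rho_k(\xi_{k,i})-z^*\}$. By Borel's law, almost surely the frequency of ones in each stream $k$ tends to $r_k$. On this event, (2) gives
$$G_k(n)/n\to\mathrm{kl}(r_k,q_k^*)-z^*=0.$$
Take any query sequence, and let $N_k(t)$ count its visits to stratum $k$ by time $t$. These counts sum to $t$, so
$$\big|\log\Lambda_t-tz^*\big|=\Big|\sum_kG_k(N_k(t))\Big|\le\sum_k\max_{n\le t}|G_k(n)|=o(t).$$
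The last equality holds because, for each $\epsilon>0$, some finite $B$ satisfies $|G_k(n)|\le\epsilon n+B$ for all $k$ and $n$. □

### A.2 Proof of Theorem 1

**Step 1. Check validity.** Under $q\in\mathcal H_0$, averaging (1) over the next query and loss gives
$$\sum_kw_{t,k}\{q_kF_t(k,1)+(1-q_k)F_t(k,0)\}=1+\lambda_t(\alpha-\pi^\top q)\le1.\tag{5}$$
Ville's inequality proves (a). A checked crossing by $e_t\le\mathcal E_t$ is also a crossing by $\mathcal E_t$, which proves validity in (c).

**Step 2. Transfer the rate.** Fix a path on which the design converges and the conclusion of Lemma 1 holds. By (1)–(4), for each of the $2K$ pairs $(k,\ell)$,
$$F_t(k,\ell)\longrightarrow1+\frac{c\,\pi_k}{w_k^*}(q_k^*-\ell)=\rho_k(\ell)>0.$$
The numbers $\log\{F_s(J_s,L_s)/\rho_{J_s}(L_s)\}$ are thus finite and tend to zero. Their first $t$ terms sum to $o(t)$, so
$$\log\mathcal E_t=\log\Lambda_t+o(t)=tz^*+o(t).$$

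**Step 3. Identify the constant.** By (2), the unsafe point $q^*$ gives value $z^*$ against every allocation. Hence $C^\star(r)\le z^*$. Conversely, let $q\in\mathcal H_0$. The inequality $\log x\le x-1$, with $\log0=-\infty$, and (4) give
$$\begin{aligned}
z^*-\mathrm{kl}(r_k,q_k)&=r_k\log\frac{q_k}{q_k^*}+(1-r_k)\log\frac{1-q_k}{1-q_k^*}\\
&\le q_k\rho_k(1)+(1-q_k)\rho_k(0)-1=d_k(q_k^*-q_k).
\end{aligned}$$
Multiply by $w_k^*=c\pi_k/d_k$ and sum. The right side becomes $c(\alpha-\pi^\top q)\le0$. Therefore $C^\star(r)=z^*$, and $w^*$ attains it.

**Step 4. Invert the rate.** Under the conditions of (c), Step 2 gives $t^{-1}\log e_t\to z^*>0$. For $b=\log(1/\delta)$, there is thus a first index $j$ with $\log e_{t_j}\ge b$. Each $e_t$ is finite, so $j\to\infty$ as $\delta\downarrow0$. Once $j\ge2$,
$$\log e_{t_{j-1}}<b\le\log e_{t_j}.$$
Divide by $t_j$. Both outer terms tend to $z^*$ because $t_{j-1}/t_j\to1$. Hence $t_j/b\to1/z^*$, which proves (c). Taking $e_t=\mathcal E_t$ and $t_j=j$ completes (b). □

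### A.3 The two classical inputs

**Borel's law (Borel, 1909).** *If $S_n$ is the sum of the first $n$ terms of an i.i.d. $\mathrm{Bernoulli}(p)$ sequence, then $S_n/n\to p$ almost surely.*

*Proof.* Expanding the fourth power gives $\mathbb E(S_n-np)^4\le n+3n(n-1)\le3n^2$. Thus $\sum_n(S_n/n-p)^4$ has finite expectation, and its terms tend to zero almost surely. □

**Ville's inequality (Ville, 1939).** *Let $M_t$ be the running product of nonnegative adapted factors, each with conditional mean at most one given the past. Then $\mathbb P(\sup_tM_t\ge x)\le1/x$ for $x>1$.*

*Proof.* Fix $1<a<x$ and let $\sigma$ be the first time that $M_t\ge a$. Replacing the factors after $\sigma$ by one keeps their conditional means at most one. Hence $a\,\mathbb P(\sigma\le t)\le\mathbb EM_{t\wedge\sigma}\le1$. It follows that $\mathbb P(\sup_tM_t\ge x)\le\mathbb P(\sigma<\infty)\le1/a$. Let $a\uparrow x$. □

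## B Proof of Proposition 1

**Step 1. Compare any design with the likelihood ratio.** We have $r_k/\rho_k(1)=q_k^*$ and $(1-r_k)/\rho_k(0)=1-q_k^*$. Under $\mathbb P_r$, the conditional mean of the next factor of $\mathcal E_t/\Lambda_t$ is therefore the left side of (5) at $q=q^*$, which equals one. By Ville's inequality, $\sup_t\mathcal E_t/\Lambda_t<\infty$ almost surely. Lemma 1 and $z^*=C^\star(r)$ prove (a).

**Step 2. Compute the stopped information.** For (b), we may assume $\mathbb E_r\tau<\infty$. The increments of $\log\Lambda_t$ are bounded. By (2), they have conditional mean $z^*$ under every sampling rule. Since $\{\tau\ge t\}\in\mathcal F_{t-1}$,
$$\mathbb E_r\log\Lambda_\tau=\sum_{t\ge1}z^*\,\mathbb P_r(\tau\ge t)=z^*\,\mathbb E_r\tau.$$

**Step 3. Change measure on the decision.** Let $D\subseteq\{\tau<\infty\}$ be the certification event, and let $A$ be either $D$ or $\{\tau<\infty\}\setminus D$. The procedure follows the same rules under $r$ and $q^*$, so $\Lambda_n^{-1}$ is the density of $\mathbb P_{q^*}$ with respect to $\mathbb P_r$ on $\mathcal F_n$. Summing over the events $A\cap\{\tau=n\}$ gives $\mathbb E_r[\mathbf 1_A\Lambda_\tau^{-1}]=\mathbb P_{q^*}(A)$. Jensen's inequality conditional on $A$ yields
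$$\mathbb E_r[\mathbf 1_A\log\Lambda_\tau]\ge\mathbb P_r(A)\log\frac{\mathbb P_r(A)}{\mathbb P_{q^*}(A)},$$
with both sides zero if $\mathbb P_r(A)=0$. Add the two cases and use $\mathbb P_{q^*}(\{\tau<\infty\}\setminus D)\le1-\mathbb P_{q^*}(D)$ to obtain
$$z^*\,\mathbb E_r\tau\ge\mathrm{kl}\big(\mathbb P_r(D),\mathbb P_{q^*}(D)\big)\ge\mathrm{kl}(1-\gamma,\delta).$$
The last inequality holds because $\mathrm{kl}(a,b)$ increases in $a$ and decreases in $b$ when $a>b$. □
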